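# A Fourth-Power Error Floor for User-Level Private Gradient Clipping in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Charles et al. (2024) train models under user-level differential privacy (DP) with two mechanisms, ELS and ULS, which add Gaussian noise to sums of clipped per-example or per-user gradients. We determine, up to constant factors, the best worst-case training loss that any optimizer can obtain from either mechanism on smooth convex problems in high dimension. Let $\rho\le1$ be the overall noise level. For $N$ users, $d$ parameters, $\varepsilon\le1$ and small $\delta$, it is $\sqrt d/(N\varepsilon)$ up to a logarithmic factor. If $N\gtrsim\rho^{-2}$ and $d\gtrsim\rho^{-8}\log(2T)$, where $T$ is the number of steps, every optimizer has worst-case excess loss at least of order
$$\min\{\beta R^2,\ \beta R^2\rho^4+\tau R\rho\}.$$
Here $\beta$ is the smoothness, $R$ bounds the distance to a minimizer, and $\tau$ bounds how far the gradients being clipped lie from their mean. A full-batch accelerated method with an adaptive clip norm attains this bound. The $\rho^4$ term persists when all examples are identical, although private algorithms that use outlier removal avoid it. On such data, the last iterate of SGD with constant hyperparameters can suffer $\Omega(\beta R^2\rho^2)$.

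## 1 Introduction

User-level DP protects everything that one person contributes to a training set. Algorithms with optimal rates under this guarantee use robust aggregation to exploit agreement between users [2, 4, 12]. Such subroutines are hard to run on large models. Charles et al. [7] therefore study two mechanisms that only clip, sum and add noise. Example-level sampling (ELS) clips each example's gradient, and user-level sampling (ULS) clips each user's average gradient.

Their privacy accounting is tight, so better analysis cannot reduce the noise. The optimizer, however, remains free: they note that momentum or any other first-order update may replace SGD. They also list, as limitations, the lack of a general theorem comparing the utility of ELS and ULS and the lack of theory for non-Lipschitz losses.

**Setting.** We keep the two mechanisms and let an arbitrary optimizer drive them. It may adapt the query point, clip norm, sampling rate and noise multiplier, and it may recenter the gradients before they are clipped. Its computation and memory are unlimited. We ask how small it can make a smooth convex training loss.

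One might expect the privacy error to vanish as users' gradients come to agree, since the clip norm can then shrink as training converges. Standard lower bounds do not exclude this. Mean estimation bounds need variation in the data. Oracle complexity bounds vanish as the number of steps grows. Counting the bits needed to describe the minimizer gives only an exponentially small bound.

**Contributions.** The following results hold for $\rho\le1$ and $d\gtrsim\rho^{-8}\log(2T)$.

First, we construct datasets of identical examples on which every optimizer using ELS or ULS has excess loss $\Omega(\beta R^2\rho^4)$. The proof shows that many weak queries do no better on these instances than $O(\rho^{-2})$ exact ones. The main difficulty is that clipping makes each answer nonlinear in the unknown loss.

Second, for $N\gtrsim\rho^{-2}$ we find the optimal worst-case rate of each mechanism, with no logarithmic gap in terms of $\rho$. This compares ELS and ULS without a Lipschitz assumption, when compute is not the constraint.

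Third, we show that the algorithms as printed in [7] have a floor of $\Omega(\beta R^2\rho^2)$. Changing the optimizer can therefore raise the exponent to 4, and no further.

## 2 Algorithms and Optimal Rates

We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants. Throughout, $A_0$ is a sufficiently large universal constant.

There are $N$ users with $K\ge2$ examples each. Every example loss is convex and $\beta$-smooth on $\mathbb R^d$. The average loss $F$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. The *excess loss* of $\hat\theta$ is $F(\hat\theta)-F(\theta^*)$.

We take both group sizes of [7] equal to $K$. A *unit* is an example for ELS and a user for ULS. A user's loss is the average over their examples. For $X\in\{\mathrm{ELS},\mathrm{ULS}\}$, we assume that the loss $f_i$ of every unit satisfies
$$\|\nabla f_i(\theta)-\nabla F(\theta)\|\le\tau_X\qquad\text{for all }\theta,$$
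where $\tau_{\rm ULS}\le\tau_{\rm ELS}$. These are centered versions of the constants $L_{\rm ELS}$ and $L_{\rm ULS}$ in [7]. We call datasets with these properties *admissible*.

**Optimizers for ELS and ULS.** An optimizer knows the parameters above and runs for at most $T$ steps. At step $t$ it uses earlier answers and its own randomness to choose a point $\theta_t$, a center $c_t$, a clip norm $C_t>0$, a noise multiplier $\sigma_t>0$ and a sampling probability. Each unit enters the batch $U_t$ independently with that probability. The optimizer receives
$$\sum_{i\in U_t}\operatorname{clip}\big(\nabla f_i(\theta_t)-c_t,\ C_t\big)+\mathcal N(0,C_t^2\sigma_t^2I_d),\tag{1}$$
where $\operatorname{clip}(g,C)=Cg/\max\{C,\|g\|\}$. It has no other access to the data, and it may output any point.

We require the expected batch size $M_t$ to be at least 1. The optimizer has *noise level* $\rho$ if every run satisfies
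$$\sum_t M_t^2/\sigma_t^2\le d/\rho^2.\tag{2}$$

**From privacy to noise level.** The accountants of [7] enforce (2), even with amplification by sampling. We treat $N$ as public.

**Lemma 1.** *Let $\varepsilon\le1$ and $0<\delta\le\min\{\varepsilon,1/(48N)\}$.*

*(a) Suppose that the sampling probability and noise multiplier are constant, and that the ELS or ULS accountant of [7] certifies $(\varepsilon,\delta)$ user-level DP for $T$ steps. Then (2) holds with $\rho=\sqrt d/(100N\varepsilon)$.*

*(b) Suppose that an optimizer uses full batches and noise multipliers fixed in advance. If its noise level is $\sqrt{8d\log(1/\delta)}/(N\varepsilon)$, then it satisfies $(\varepsilon,\delta)$ user-level DP.*

The proof is in Appendix C.

**The error floor.** Our main result concerns data with no variation at all.

**Theorem 1.** *Let $0<\rho\le1$ and $d\ge A_0\rho^{-8}\log(2T)$. For every ELS or ULS optimizer with noise level $\rho$, there is an admissible dataset in which all examples have the same quadratic loss and, with probability at least $1/2$,*
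$$F(\hat\theta)-F(\theta^*)\gtrsim\beta R^2\rho^4.$$
*This remains true if the optimizer may replace $\nabla f_i(\theta_t)$ in (1) by a linear combination of gradients of $f_i$, with points and coefficients chosen by the optimizer and common to all units.*

The last clause covers clipping of gradient differences and of per-unit momentum. Since the examples are identical, the bound holds for all group sizes. It also bounds population loss, with the data drawn from a point mass. Appendix A gives the proof, together with an extension to correlated noise without amplification by sampling.

**Theorem 2.** *Let $X\in\{\mathrm{ELS},\mathrm{ULS}\}$ and $0<\rho\le1$, and put*
$$\mathcal E_X=\min\{\beta R^2,\ \beta R^2\rho^4+\tau_XR\rho\}.$$

*(a) If $N\ge A_0\rho^{-2}$ and $d\ge A_0\rho^{-8}\log(2T)$, then every $X$ optimizer with noise level $\rho$ has excess loss $\gtrsim\mathcal E_X$ with probability at least $1/2$ on some admissible dataset.*

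*(b) If $d\ge A_0\rho^{-8}$, then some $X$ optimizer with noise level $\rho$ has excess loss $\lesssim\mathcal E_X$ with probability at least $3/4$ on every admissible dataset. It takes $O(\rho^{-2}\log(2/\rho))$ full-batch steps, with $c_t=0$ and noise multipliers fixed in advance.*

We prove (a) in Section 4 and (b) in Appendix B.

## 3 Understanding the Floor

In this section we assume the hypotheses of Theorem 2(a).

**When ULS beats ELS.** As long as neither rate has reached the trivial value $\beta R^2$,
$$\frac{\mathcal E_{\rm ELS}}{\mathcal E_{\rm ULS}}=\frac{\tau_{\rm ELS}+\beta R\rho^3}{\tau_{\rm ULS}+\beta R\rho^3}.$$
Diversity within a user's data thus favors ULS, as the variance comparison in [7] suggests, but the benefit saturates. If $\tau_{\rm ULS}=\tau_{\rm ELS}/\sqrt K$, increasing $K$ beyond $\tau_{\rm ELS}^2/(\beta^2R^2\rho^6)$ changes the optimal rate by at most a constant factor.

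**The optimizer matters.** The SGD update printed in [7] does not reach the floor.

**Proposition 1.** *Run Algorithm 1 or 2 of [7] from the origin, with any constant learning rate, clip norm, sampling probability and noise multiplier. Suppose that it has noise level $\rho\le1$ and that $d\ge A_0\log(2T)$. On some admissible dataset of identical examples, its last iterate has excess loss $\gtrsim\beta R^2\rho^2$ with probability at least $1/2$.*

The proof is in Appendix D. In the privacy regime of Lemma 1, reaching excess loss $\alpha\beta R^2$ on identical data, for small $\alpha$, takes $\Omega(\sqrt d/(\varepsilon\alpha^{1/2}))$ users with these algorithms. The best optimizer needs $\tilde\Theta(\sqrt d/(\varepsilon\alpha^{1/4}))$.

**Other private algorithms avoid the floor.** Asi and Liu [2, Section 3] answer $T$ adaptive mean queries using outlier removal. For $\varepsilon\le1$ and $N\gtrsim\log(T/\delta)/\varepsilon$, their mechanism is $(\varepsilon,\delta)$-DP under replacement of a user. Suppose the users' vectors always lie within $O(\tau)$ of one another. Then, up to a small failure probability, its answers are the true means plus Gaussian noise of variance $\tau^2T\operatorname{polylog}(T/\delta)/(N\varepsilon)^2$ per coordinate. Using these answers in Lemma 6 below gives excess loss
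$$O(\beta R^2/T^2)+\tau_{\rm ULS}R\,\frac{\sqrt d}{N\varepsilon}\operatorname{polylog}(T/\delta).$$
The first term can be made polynomially small at logarithmic cost. The floor is therefore a cost of replacing robust aggregation by a clipped sum.

Local training also avoids it on identical data. Each user computes the minimum-norm minimizer $\theta^*$ and submits $\theta^*-\theta_t$, with $\theta_0=0$. The server uses full batches, $C_t=2^{-t}R$ and $N^2/\sigma_t^2=16d$, and adds the noisy average to $\theta_t$. As in [5], each step halves the error radius except with probability $e^{-d/2}$. The budget (2) then gives excess loss $O(\beta R^2e^{-\Omega(1/\rho^2)})$. On this data, clipping local model updates is exponentially better than clipping gradients, however the gradients are used.

## 4 Mean Estimation and the Linear Term

Theorem 2(a) follows from Theorem 1 and a lower bound of order $\min\{\beta R^2,\tau R\rho\}$, where $\tau=\tau_X>0$. We prove the latter with the losses
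$$f(\theta,\zeta)=\tfrac\lambda2\|\theta-\theta^*\|^2+\langle\zeta,\theta\rangle,\qquad\lambda=\min\{\beta,\ \tau\rho/(100R)\}.$$
Split the users evenly into $n_0=\min\{N,\lfloor d/2\rfloor\}$ classes, so that each class has at most a $2/n_0$ fraction of them.

- For ELS, a user in class $j$ holds $K$ equally spaced vectors $\zeta$ on the circle of radius $\tau$ in coordinates $2j-1$ and $2j$. All user gradients are then equal, so this obstacle is absent for ULS on the same dataset.
- For ULS, a user in class $j$ holds $K$ copies of $\tau/2$ times the $j$th basis vector. We then subtract the overall mean.

Both datasets are admissible when $\|\theta^*\|\le R$. The vectors $\zeta$ of units in different classes are at least $\tau/2$ apart.

We compare the transcript under $\theta^*$ with the transcript under $\theta^*=0$, including the sampled batches in both. Fix a query and let $v=\lambda\theta_t-c_t$. At most one class contains a unit with $\|v+\zeta\|<\tau/4$. The map $g\mapsto\operatorname{clip}(g,C_t)/C_t$ has derivative of norm at most $1/\|g\|$, and $\lambda R\le\tau/8$. Changing $\theta^*$ to $0$ therefore moves each normalized contribution by at most $8\lambda R/\tau$ outside that class, and by at most 2 inside it.

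Let $n$ be the batch size and $n'$ the number of sampled units in the exceptional class. Since $M_t\ge1$, we have $\mathbb En^2\le2M_t^2$ and $\mathbb En'^2\le4M_t^2/n_0$. The conditional KL divergence of the step is at most
$$\frac{\mathbb E(8\lambda Rn/\tau+2n')^2}{2\sigma_t^2}\le\Big(\frac{128\lambda^2R^2}{\tau^2}+\frac{16}{n_0}\Big)\frac{M_t^2}{\sigma_t^2}.$$
By the chain rule and (2), the total divergence is at most $d/50$.

The Gilbert–Varshamov bound gives $e^{d/8}$ points of norm $R$ with pairwise distances at least $R$. By Fano's inequality, one of them, taken as $\theta^*$, gives $\|\hat\theta-\theta^*\|\ge R/2$ with probability at least $1/2$. The excess loss is then at least $\lambda R^2/8$. ∎

## 5 Related Work

### 5.1 Comparison to Menart and Nikolov

The closest work on private oracles is by Menart and Nikolov [15]. They bound the number of gradient evaluations needed for private optimization. For nonsmooth losses, they replicate a single loss across the dataset and show that the optimizer must learn many $d$-dimensional vectors. That result allows more general messages than ours, and applies to algorithms with up to $d/\log(1/\alpha)$ distinct queries at accuracy $\alpha$. Their bound for smooth losses comes from mean estimation. Theorem 1 instead limits the attainable accuracy on a single smooth loss, and allows exponentially many queries.

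### 5.2 Lower Bounds and Algorithms

**Quadratic optimization.** Our hard instance is a critically spiked Wigner matrix. The use of spiked matrices, and the idea of bounding how quickly an algorithm's overlap with the spike can grow, are due to Simchowitz, El Alaoui and Recht [18] and Simchowitz [17]. These works and the recent bound of Shamir [16] count exact matrix-vector products. Dorn et al. [8] prove dimension-dependent bounds for exact function values. The new steps here charge each query only for its signal strength and remove the nonlinearity caused by clipping.

**User-level rates.** Optimal rates over all private algorithms are studied in [2, 4, 12], and most recently by Lowy [13] for heavy tails. The term $\tau_{\rm ULS}R\rho$ is the familiar mean estimation cost [3, 12]. Lower bounds for all private algorithms cannot yield the floor, by Section 3.

**Clipping and acceleration.** Known floors from clipping bias [11] require variation among gradients. On our hard instance, every clipped gradient points in the correct direction. Our upper bound combines acceleration under relative noise, due to Vaswani, Bach and Schmidt [20], with an adaptive clip norm in the spirit of [1, 5]. Private training with clipped local updates goes back to McMahan et al. [14].

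## 6 Discussion

For smooth convex losses in high dimension, the remaining room in ELS and ULS can be measured exactly. Averaging within users reduces the linear term, and a better optimizer lowers the floor to order $\rho^4$. Going below the floor requires changing what users submit or how their submissions are aggregated.

**Limitations.** The results are worst-case statements about convex losses and do not predict language model loss. We have not optimized the dimension requirement or the constants, which are large. The upper bound concerns training loss and uses full batches, so it does not settle the trade-off at a small compute budget. The lower bound allows arbitrary preconditioning after the noise is added, but it does not cover applying a matrix to gradients before clipping.

## References

1. G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS 2021.
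2. H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. AISTATS 2024. arXiv:2311.03797.
3. R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
4. R. Bassily, Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML 2023.
5. S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS 2020.
6. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
7. Z. Charles, A. Ganesh, R. McKenna, H. B. McMahan, N. Mitchell, K. Pillutla, K. Rush. Fine-tuning large language models with user-level differential privacy. arXiv:2407.07737.
8. Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
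9. P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
10. A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. Comm. Pure Appl. Math., 2013. arXiv:1110.6449.
11. A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML 2023.
12. D. Levy et al. Learning with user-level privacy. NeurIPS 2021.
13. A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
14. H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR 2018.
15. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
16. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
17. M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.
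18. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
19. C. Tracy, H. Widom. On orthogonal and symplectic matrix ensembles. Comm. Math. Phys., 1996.
20. S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS 2019.

## Appendix A: Proof of Theorem 1

We construct a quadratic whose approximate minimizers must correlate with a hidden vector $u$. We then show that weak linear measurements cannot find such a point. Finally, we replace clipped measurements by linear ones, by predicting the norm of each vector before it is clipped.

**Notation.** Set
$$\kappa=20\rho^{-2},\quad J=\lceil64\kappa\rceil,\quad\Gamma=2\kappa+J+1,\quad\omega=10^{-5}/\Gamma,\quad\xi=1000\,\omega^2.$$
Thus $\omega$ has order $\rho^2$. By the choice of $A_0$, we may assume that $d\omega^4/\log(2T)$ exceeds any required constant. In particular, $\omega\ge d^{-1/4}$ and $(\Gamma+1)^2\le d\omega^2$.

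A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. In the Frobenius inner product it is an isotropic Gaussian with variance $2/d$ per coordinate.

### A.1 The hard instance

Take independent $W_0\sim\mathrm{GOE}$, $b_0\sim\mathcal N(0,I/d)$ and a uniform unit vector $u$. Define
$$\lambda_1=1-\omega+\frac1{1-\omega},\qquad W=W_0+uu^\top,\qquad A=\lambda_1I-W,\qquad b=b_0+\omega u.$$
Every example has the loss $f(x)=\frac12x^\top Ax-b^\top x$. We rescale at the end.

**Lemma 2.** *With probability at least $0.9$, we have $0\prec A\preceq5I$, the minimizer $x^*$ has norm at most $6/\sqrt\omega$, and every $x$ with $f(x)-f(x^*)\le\omega/100$ satisfies*
$$\langle u,x\rangle^2>150\,\Gamma\omega^2\|x\|^2.\tag{3}$$

*Proof.* We use two facts, each holding with probability $1-o(1)$ as $d\to\infty$. First, $\|W_0\|\le2+d^{-0.6}$ [19]. Second, for fixed unit vectors $p,q$ and $E\in[2+d^{-0.55},3]$,
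$$\Big|p^\top(EI-W_0)^{-1}q-\tfrac{E-\sqrt{E^2-4}}2\langle p,q\rangle\Big|\le d^{-0.49}(E-2)^{-1/4}.$$
This is the isotropic law of [10, Theorem 2.3], with the spectral parameter taken to the real axis.

Let $\lambda_2=1-\omega/2+(1-\omega/2)^{-1}$ and $Q_j=(\lambda_jI-W_0)^{-1}$. Then $\lambda_2\ge2+\omega^2/4$ and $\lambda_1-\lambda_2\ge\omega^2/2$. The two facts give $0\prec Q_1\preceq Q_2$ and, for $p,q\in\{u,b/\|b\|\}$,
$$|p^\top Q_jq-(1-\omega/j)\langle p,q\rangle|\le\omega/100,\qquad j=1,2.$$
We may also assume that $\|b\|\le2$ and $|\langle u,b\rangle-\omega|\le\omega/100$.

Since $u^\top Q_2u<1$, we have $\lambda_2I-W\succ0$. Hence $\frac{\omega^2}2I\preceq A\preceq5I$. The Sherman–Morrison formula gives
$$\langle u,x^*\rangle=\frac{u^\top Q_1b}{1-u^\top Q_1u}\in[\tfrac12,2],\qquad u^\top A^{-1}u=\frac{u^\top Q_1u}{1-u^\top Q_1u}\le\frac2\omega.$$
For $p\in\{u,b/\|b\|\}$, the resolvent identity gives
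$$\|Q_1p\|^2\le p^\top Q_1Q_2p=\frac{p^\top(Q_2-Q_1)p}{\lambda_1-\lambda_2}\le\frac2\omega.$$
So $x^*=Q_1b+\langle u,x^*\rangle Q_1u$ has norm at most $6/\sqrt\omega$.

Now suppose that $(x-x^*)^\top A(x-x^*)\le\omega/50$. Then $\|x-x^*\|^2\le1/(25\omega)$, and Cauchy–Schwarz gives $\langle u,x-x^*\rangle^2\le1/25$. Thus $\langle u,x\rangle^2\ge0.09$ and $\|x\|^2\le49/\omega$. The right side of (3) is at most $7350\,\Gamma\omega<0.09$. ∎

### A.2 Fractional matrix-vector queries

We maintain visible matrices $\hat W,B$ and a hidden symmetric matrix $X$ such that
$$W=\hat W+BXB^\top.\tag{4}$$
Initially $\hat W=0$, $B=I$ and $X=W$.

A *probe* has a unit direction $v$ and a strength $\gamma\in[0,1]$. Put $P=(I-\gamma vv^\top)^{1/2}$. On symmetric matrices, define the commuting self-adjoint operators $\mathcal P(Y)=PYP$ and $\mathcal S=(\mathrm{Id}-\mathcal P^2)^{1/2}$. The probe draws a fresh hidden GOE matrix $\Xi$, reveals
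$$H=\mathcal SX+\mathcal P\Xi,$$
and updates
$$\hat W\leftarrow\hat W+B(\mathcal SH)B^\top,\qquad B\leftarrow BP,\qquad X\leftarrow\mathcal PX-\mathcal S\Xi.$$
This preserves (4), because $X_{\rm old}=\mathcal SH+\mathcal PX_{\rm new}$.

A *probing algorithm* chooses probes adaptively. Its *history* consists of $b$, its own randomness and the revealed matrices. Write
$$w=B^\top u,\qquad m=1-\|w\|^2=u^\top(I-BB^\top)u.$$
To *probe at $x$* means to take $v$ in the direction of $B^\top x$. The direction of a zero vector is chosen arbitrarily.

**Lemma 3.** *For every probing algorithm:*

*(a) Given $u$ and the history, $X$ has law $ww^\top+\mathrm{GOE}$, and the next $H$ has law $\mathcal S(ww^\top)+\mathrm{GOE}$.*

*(b) A probe subtracts $\gamma(Bv)(Bv)^\top$ from $BB^\top$ and adds $\gamma\langle w,v\rangle^2$ to $m$. Hence $\|B\|\le1$, and $\operatorname{tr}(I-BB^\top)$ is at most the total strength used.*

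*(c) A probe at $x$ with $\gamma>0$ lets the algorithm produce $Wx+\mathcal N(0,s^2I)$, with noise independent of all earlier variables, whenever $s^2\ge\|B^\top x\|^2(1-\gamma)/(\gamma d)$. If $\gamma=1$, it reveals $Wx$ exactly and leaves $B^\top x=0$.*

*Proof.* The map $(X,\Xi)\mapsto(H,X_{\rm new})$ is orthogonal, so (a) follows by induction. Part (b) follows from $P^2=I-\gamma vv^\top$.

For (c), the eigenvalue of $\mathcal P$ is $1-\gamma$ on $vv^\top$. It is $\sqrt{1-\gamma}$ on $vy^\top+yv^\top$ for $y\perp v$, and 1 on matrices that annihilate $v$. Writing $\mathcal S^+$ for the pseudoinverse,
$$(\mathcal S^+H)v=Xv+(\mathcal S^+\mathcal P\Xi)v.$$
The last term is a centered Gaussian with known covariance. Its variance is $(1-\gamma)/(\gamma d)$ in directions orthogonal to $v$. Along $v$ it is $2(1-\gamma)^2/(\gamma(2-\gamma)d)$, which is no larger. Substitute into $Wx=\hat Wx+\|B^\top x\|BXv$, and add independent noise to bring the covariance up to $s^2I$. When $\gamma=1$, the noise term vanishes and $Pv=0$. ∎

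### A.3 Probes learn the spike slowly

**Lemma 4.** *Suppose a probing algorithm always uses total strength at most $\Gamma$. At $n$ fixed moments it names a unit test vector $v$, and these include each probe direction just before that probe. Let $s=d\omega^2/(4\Gamma)$. Except with probability $3nd\,e^{-s}$, every test vector satisfies*
$$\langle w,v\rangle^2\le150\,\omega^2\tag{5}$$
*when it is named. On this event, $m\le150\,\Gamma\omega^2$ throughout.*

*Proof.* Consider the reference experiment with $W=W_0$ and $b=b_0$. In it, $u$ is independent of the history and each $H$ is conditionally GOE. Let $\Lambda$ be the likelihood ratio of the current history, given $u$, against this reference.

In the actual experiment, $\log\Lambda$ equals $V/2$ plus a martingale with conditionally Gaussian increments and predictable variance $V$. The vector $b$ contributes $d\omega^2$ to $V$. By Lemma 3(a), a probe contributes
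$$\tfrac d2\|\mathcal S(ww^\top)\|_F^2=\tfrac d2\big(\|w\|^4-\|Pw\|^4\big).$$
These terms telescope, so $V\le d(\omega^2+m)$. Apply Ville's inequality to the exponential martingale with parameter $1/\Gamma$. Except with probability $e^{-s}$, at all times,
$$\log\Lambda\le(1+1/\Gamma)\tfrac d2(\omega^2+m)+\Gamma s.\tag{6}$$

For a test vector $v$, set $\Pi=I-B(I-vv^\top)B^\top$. Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le\Gamma+1$ and $u^\top\Pi u=m+\langle w,v\rangle^2$. Define
$$y=\Big(\sqrt{u^\top\Pi u}-\sqrt{(\Gamma+1)/d}\Big)_+\in[0,1].$$
In the reference experiment, concentration on the sphere gives $\Pr(y\ge t)\le e^{-(d-2)t^2/2}$. Integrating over $[0,1]$ gives $\mathbb Ee^{dy^2/2}\le2d$. In the actual experiment, therefore, $\mathbb E[e^{dy^2/2}/\Lambda]\le2d$. By Markov's inequality, $dy^2/2\le\log\Lambda+s$ except with probability $2de^{-s}$.

Assume this for all $n$ tests, together with (6). Then $y^2\le(1+1/\Gamma)m+3\omega^2$, and
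$$m+\langle w,v\rangle^2\le(1+1/\Gamma)y^2+\frac{(\Gamma+1)^2}d\le(1+3/\Gamma)m+7\omega^2.$$
Thus $\langle w,v\rangle^2\le q$, where $q=3m/\Gamma+7\omega^2$. By Lemma 3(b), a probe of strength $\gamma$ multiplies $q$ by at most $1+3\gamma/\Gamma$. Initially $m=0$, so $q\le7e^3\omega^2<150\,\omega^2$ throughout. Summing the increments of $m$ proves the last claim. ∎

### A.4 Predicting the norm before clipping

A linear combination of gradients of $f$, minus a center, has the form $g=Ax-\alpha b-c$. Let $x,\alpha,c$ be functions of the history, and define the visible quantities
$$\hat g=(\lambda_1I-\hat W)x-\alpha b-c,\qquad a=\|B^\top x\|,\qquad\ell=\sqrt{\|\hat g\|^2+a^2}.$$
We call the query a *miss* if $\big|\|g\|-\ell\big|>\xi\ell$.

**Lemma 5.** *Condition on $u$ and the history of a probing algorithm. If the directions of $B^\top x$ and $B^\top\hat g$ satisfy (5), then a miss has probability at most $2e^{-\xi^2d/16}$.*

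*Proof.* If $a=0$, then $g=\hat g$ and there is no miss. Otherwise let $v=B^\top x/a$. By (4) and Lemma 3(a),
$$g=g'-aBGv,\qquad g'=\hat g-a\langle w,v\rangle Bw,\qquad G\sim\mathrm{GOE}.$$
The two instances of (5) give
$$\big|\|g'\|^2-\|\hat g\|^2\big|\le150\,\omega^2(2a\|\hat g\|+a^2)\le300\,\omega^2\ell^2.$$
The covariance of $BGv$ is $B(I+vv^\top)B^\top/d$. Its norm is at most $2/d$, and its trace is within $\Gamma/d$ of 1. So $\|g\|$ is an $a\sqrt{2/d}$-Lipschitz function of a standard Gaussian vector, and its variance is at most $2a^2/d$. It follows that
$$\big|(\mathbb E\|g\|)^2-\ell^2\big|\le\big(300\,\omega^2+(\Gamma+2)/d\big)\ell^2\le\xi\ell^2/2.$$
Hence $\big|\mathbb E\|g\|-\ell\big|\le\xi\ell/2$. Gaussian concentration bounds the probability of a further deviation of $\xi\ell/2$ by $2e^{-\xi^2d/16}$. ∎

### A.5 From clipped gradients to probes

Tell the optimizer the realized batch size $n_t$ before each answer, and put $e_t=n_t^2/\sigma_t^2$. After division by $C_t\sigma_t$, the answer (1) is
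$$\sqrt{e_t}\,\psi_t(g_t)+\mathcal N(0,I),\qquad\psi_t(g)=\frac g{\max\{C_t,\|g\|\}},\tag{7}$$
where $g_t=Ax_t-\alpha_tb-c_t$.

Since $M_t\ge1$, the budget (2) gives $\mathbb E\sum_te_t\le2d/\rho^2$. Make the optimizer stop and output 0 before any step that would take this sum above $\kappa d$. This changes its output with probability at most $0.1$. Pad the run to $T$ steps with $e_t=0$.

We show that the output $\hat x$ of this modified optimizer satisfies (3) with probability at most $0.1$. To do so, we answer its queries with two kinds of steps.

- **Exact step.** Probe at $x_t$ with strength 1, compute $g_t$, and return a sample from (7).
- **Linear step.** Compute $r_t=\max\{C_t,\ell_t\}$, then probe at $x_t$ with strength $\min\{1,2e_t/d\}$. Since $r_t\ge\|B^\top x_t\|$, Lemma 3(c) produces $\sqrt{e_t}\,g_t/r_t+\mathcal N(0,I/2)$. (If $e_t=0$, this is pure noise.) Add a fresh $Z_t\sim\mathcal N(0,I/2)$ and return the sum.

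Each experiment below aborts immediately after its $J$th exact step. If it does not abort, it ends by probing at $\hat x$ with strength 1. The total strength is therefore at most $\Gamma$. Let $\mathcal B$ be the event that the experiment aborts or that $\hat x$ satisfies (3).

**Experiment $L_S$.** Fix $S\subseteq[T]$ with $|S|\le J$. Use exact steps at the times in $S$, and linear steps otherwise. This is a probing algorithm. Its $2T+1$ test vectors are the directions of $B^\top x_t$ and $B^\top\hat g_t$ before each step, and of $B^\top\hat x$ before the final probe.

Suppose that all tests satisfy (5) and there is no abort. The final probe leaves $B^\top\hat x=0$, so $\hat x$ is fixed by the positive semidefinite matrix $I-BB^\top$. Thus $\langle u,\hat x\rangle^2\le m\|\hat x\|^2$, and (3) fails by Lemma 4.

An abort requires $|S|=J$. After an exact step, the history determines whether that step was a miss. We may therefore apply Lemma 5 successively at the times in $S$. Together, the two cases give
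$$\Pr_{L_S}(\mathcal B\text{ occurs and every step in }S\text{ is a miss})\le9Td\,e^{-s}+\big(2e^{-\xi^2d/16}\big)^J,\tag{8}$$
where $s=d\omega^2/(4\Gamma)$.

**Experiment $L$.** Use an exact step precisely when the query is a miss. This rule looks at hidden variables, so we do not apply Lemmas 4 and 5 to it directly. Instead, run $L$ and every $L_S$ with the same underlying randomness. If the set of misses in $L$ is $S$, the runs of $L$ and $L_S$ coincide. Summing (8) over at most $(T+1)^J$ sets gives
$$\Pr_L(\mathcal B)\le(T+1)^J\Big(9Td\,e^{-s}+2^Je^{-J\xi^2d/16}\Big)\le0.01\,e^{-J\xi^2d/32}\le0.01\,e^{-2\kappa\xi^2d}.\tag{9}$$
The middle inequality uses three consequences of our parameter choices: $s\ge J\xi^2d$; $\xi^2d$ is a large multiple of $\log(2T)$; and $J\xi^2d\gtrsim d\omega^3\ge d^{1/4}$, which absorbs the factor $d$.

**The true experiment.** Run $L$, but at each linear step give $Z_t$ the mean
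$$\Delta_t=\sqrt{e_t}\big(\psi_t(g_t)-g_t/r_t\big).$$
Conditionally on the instance and the entire past, every answer now has law (7). Until an abort, the optimizer sees exactly the true mechanism.

A linear step is not a miss, so
$$\|\Delta_t\|=\sqrt{e_t}\,\|g_t\|\,\frac{\big|\max\{C_t,\ell_t\}-\max\{C_t,\|g_t\|\}\big|}{\max\{C_t,\ell_t\}\max\{C_t,\|g_t\|\}}\le\sqrt{e_t}\,\xi.$$
Hence $\sum_t\|\Delta_t\|^2\le\kappa\xi^2d$ on every run. Each $\Delta_t$ is determined before $Z_t$ is drawn. Under $L$, the likelihood ratio of this one shift has conditional second moment $e^{2\|\Delta_t\|^2}$. The likelihood ratio of the whole true experiment against $L$ therefore has second moment at most $e^{2\kappa\xi^2d}$. By Cauchy–Schwarz and (9),
$$\Pr_{\rm true}(\mathcal B)\le e^{\kappa\xi^2d}\sqrt{\Pr_L(\mathcal B)}\le0.1.$$

**Conclusion.** Combine this bound with Lemma 2 and the initial truncation. With probability at least $0.7$, the instance has the properties in Lemma 2 and the original optimizer has excess loss above $\omega/100$. By averaging, some fixed instance with those properties causes this excess with probability at least $0.7$.

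Finally, set
$$F(\theta)=\frac{\beta R^2\omega}{180}\,f\Big(\frac{6\theta}{R\sqrt\omega}\Big).$$
This loss is convex and $\beta$-smooth, with a minimizer of norm at most $R$. Rescaling points, centers and clip norms turns any optimizer for $F$ into one for $f$ with the same noise level. The excess loss on $F$ is at least $\beta R^2\omega^2/18000\gtrsim\beta R^2\rho^4$. ∎

### A.6 Correlated noise

Matrix mechanisms such as DP-FTRL [9] add noise to linear combinations of past clipped sums. With identical examples and a fixed participation schedule, their normalized answers have the form
$$\sum_{j\le t}a_{tj}\psi_j(g_j)+\mathcal N(0,I),\tag{10}$$
with fixed coefficients $a_{tj}$.

**Proposition 2.** *Suppose that $\sum_t\|\sum_{j\le t}a_{tj}y_j\|^2\le d/\rho^2$ for all vectors $y_j$ of norm at most 1 in any Euclidean space. If $\rho\le1$ and $d\ge A_0\rho^{-8}\log(2T)$, the conclusion of Theorem 1 holds for the answers (10).*

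The hypothesis holds with $\rho=\sqrt d/(N\mu)$ if one user's sensitivity is at most $\mu$ noise standard deviations in every dimension. This follows from the triangle inequality over users.

*Proof.* Keep the strength-1 probes at exact steps. In (10), replace $\psi_j(g_j)$ by $g_j/r_j$ for each linear step $j$. The unknown part of answer $t$ is then $-W\tilde x_t$, where
$$\tilde x_t=\sum_{j\le t,\ j\text{ linear}}a_{tj}x_j/r_j.$$
Obtain it with noise $\mathcal N(0,I/2)$ from a probe of strength $\min\{1,2\|B^\top\tilde x_t\|^2/d\}$, and add $Z_t$ as before. The hypothesis gives $\sum_t\|\Delta_t\|^2\le\xi^2d/\rho^2$.

It remains to bound the total strength. Let $p_i=\sqrt\gamma Bv$ for the $i$th probe, and let $B_*$ be the final value of $B$. Set $y_j=0$ for exact steps. For a linear step, set
$$y_j=\frac1{r_j}\Big(B_*^\top x_j,\ \big(\langle p_i,x_j\rangle\mathbf 1\{\text{probe }i\text{ occurs in step }j\text{ or later}\}\big)_i\Big).$$
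By Lemma 3(b), at any time $BB^\top$ equals $B_*B_*^\top$ plus the sum of $p_ip_i^\top$ over the remaining probes. Hence $\|y_j\|\le1$, and during step $t$ we have $\|B^\top\tilde x_t\|\le\|\sum_{j\le t}a_{tj}y_j\|$. These probes therefore have total strength at most $2\rho^{-2}$. The rest of Section A.5 applies, with $3T+1$ test vectors. ∎

## Appendix B: An Optimizer That Attains the Bound

We first give a version of the accelerated guarantee of [20].

**Lemma 6.** *Let $n\ge1$ and $s\ge0$. Set*
$$h=\min\Big\{\frac1{2\beta},\frac R{sn^{3/2}}\Big\},\qquad a_t=\frac{ht}4,\qquad A_t=\frac{ht(t+1)}8.$$
*From $x_0=z_0=0$, iterate*
$$y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad x_t=y_t-hg_t,\qquad z_t=z_{t-1}-a_tg_t.$$
*Suppose that, given the past, $\mathbb Eg_t=\nabla F(y_t)$ and $\mathbb E\|g_t\|^2\le2\|\nabla F(y_t)\|^2+s^2$. Then $\mathbb E\|z_t-\theta^*\|^2\le2R^2$ for $t\le n$, and*
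$$\mathbb EF(x_n)-F(\theta^*)\le16\beta R^2/n^2+8sR/\sqrt n.$$

*Proof.* Normalize $F(\theta^*)=0$ and write $v=\nabla F(y_t)$. Given the past, smoothness and the moment bound yield
$$\mathbb EF(x_t)\le F(y_t)-\tfrac h2\|v\|^2+\tfrac h4s^2,$$
$$\tfrac12\mathbb E\|z_t-\theta^*\|^2\le\tfrac12\|z_{t-1}-\theta^*\|^2-a_t\langle v,z_{t-1}-\theta^*\rangle+a_t^2\big(\|v\|^2+\tfrac12s^2\big).$$
Convexity gives $a_t\langle v,z_{t-1}-\theta^*\rangle\ge A_tF(y_t)-A_{t-1}F(x_{t-1})$. Since $a_t^2\le hA_t/2$, the potential $A_tF(x_t)+\frac12\|z_t-\theta^*\|^2$ grows by at most $hA_ts^2/2$ in expectation. Its expectation thus stays below $R^2/2+h^2s^2n^3/8\le R^2$. Both claims follow. ∎

**Proof of Theorem 2(b).** The origin has excess loss at most $\beta R^2/2$. We may therefore assume that $n=\lfloor\rho^{-2}/26\rfloor\ge1$ and that $\mathcal E_X<\beta R^2$. Set
$$s=2\tau_X+\beta R/n^{3/2},\qquad L=\lceil\log_2(300n^3)\rceil.$$
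Use full batches, and call $e=M^2/\sigma^2$ the *cost* of a query. If $C\ge s$ and $\|\nabla F(y)\|\le C/2$, no gradient is clipped at $y$. The answer divided by $M$ is then
$$\bar g=\nabla F(y)+\mathcal N(0,C^2I/e).$$

Run Lemma 6, obtaining $g_t$ as follows.

1. Start with $C=2^Ls$.
2. While $C>s$, query $y_t$ at cost $d/L$ and compute $S=\|\bar g\|^2/C^2-L$. Halve $C$ if $S\le1/20$, and leave the loop otherwise.
3. Query $y_t$ with the resulting $C$ at cost $25d$, and let $g_t=\bar g$.

Pad each search to exactly $L$ tests. The noise multipliers are then fixed in advance, and the total cost is $26nd\le d/\rho^2$.

Call a search *valid* if $\|\nabla F(y_t)\|\le C/2$ initially and every $S$ it uses is within $1/100$ of $\|\nabla F(y_t)\|^2/C^2$. In a valid search, halving happens only when $\|\nabla F(y_t)\|\le C/4$, so no gradient is ever clipped. The search ends with $C=s$ or $C\le5\|\nabla F(y_t)\|$. The final noise has second moment $C^2/25$, so $g_t$ meets the hypotheses of Lemma 6.

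Consider an auxiliary run that substitutes the exact gradient after any invalid search. Lemma 6 applies to this run. With probability at least $0.99$, it has $\max_t\|z_t\|\le16\sqrt nR$. Since $hg_t=4(z_{t-1}-z_t)/t$, induction gives $\|y_t\|\le144n^{3/2}R$. On this event, every search meets its initial condition.

While $\|\nabla F(y_t)\|\le C/2$, the statistic $S$ is unbiased with variance at most $3L^2/d$. By Chebyshev's inequality, the probability of a first inaccurate test is at most $3\cdot10^4\,nL^3/d\le0.01$. The actual and auxiliary runs thus agree with probability at least $0.98$. Markov's inequality now gives, with probability at least $3/4$,
$$F(x_n)-F(\theta^*)\lesssim\beta R^2/n^2+\tau_XR/\sqrt n\lesssim\mathcal E_X.\qquad∎$$

## Appendix C: Proof of Lemma 1

(a) The accountants of [7] certify $(\varepsilon,\delta)$-indistinguishability of $\mathcal N(0,\sigma^2)^{\otimes T}$ and $\mathcal N(\mathrm{Binom}(G,p),\sigma^2)^{\otimes T}$. Here $G$ is the number of units per user, and $M=NGp$. Sum the coordinates and divide by $\sigma\sqrt T$. This gives $\mathcal N(0,1)$ and $\mathcal N(Y/(\sigma\sqrt T),1)$, where $Y$ is binomial with mean $\bar y=TM/N\ge1/N$.

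Set $(y_0,\pi)=(\bar y/2,1/8)$ if $\bar y\ge1$, and $(y_0,\pi)=(1,\bar y/2)$ otherwise. Since $\mathbb EY^2\le\bar y^2+\bar y$, the Paley–Zygmund inequality gives $\Pr(Y\ge y_0)\ge\pi$. In both cases, $\bar y\le16\pi y_0$ and $\delta\le\pi/6$.

Let $h=y_0/(\sigma\sqrt T)$, and let $\Phi$ be the standard normal distribution function. Indistinguishability on the event $[h,\infty)$ gives
$$\pi\big(\tfrac12-\Phi(-h)\big)\le2\varepsilon\Phi(-h)+\delta.$$
If $h\le1$, the left side is at least $\pi h/3$, so $\pi h\le6\varepsilon$. If $h>1$, it is at least $\pi/3$, so $\pi h\le12\varepsilon h\Phi(-h)\le3\varepsilon$. Hence
$$\frac{\sqrt TM}{N\sigma}=\frac{\bar y}{\sigma\sqrt T}\le16\pi h\le96\,\varepsilon.$$

(b) With full batches, step $t$ is a Gaussian mechanism with user-level sensitivity $C_tM_t/N$. By (2), the composition is $(\mu^2/2)$-zCDP for $\mu=\sqrt d/(N\rho)$. By [6], it is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-DP. The stated noise level makes the first parameter at most $\varepsilon$. ∎

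## Appendix D: Proof of Proposition 1

Write $\theta=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Give every example the loss
$$F(x,y)=\tfrac\beta2\|x-x^*\|^2+\tfrac\lambda2(y-y^*)^2,\qquad\|x^*\|=|y^*|=R/2,\qquad\lambda=\beta\rho^2/30000.$$
We show that noise keeps the $x$-gradient large, so that clipping slows progress in $y$.

Let $\eta$ be the learning rate and $n_t$ the realized batch size. Put $a=\eta C$, $a_t=an_t/M$ and $h=a\sigma/M$. The update is
$$\theta_{t+1}=\theta_t-w_t\nabla F(\theta_t)+\mathcal N(0,h^2I),\qquad w_t=\frac{a_t}{\max\{C,\|\nabla F(\theta_t)\|\}}.$$
The budget (2) says that $Ta^2/h^2\le d/\rho^2$.

Let $r_t=\|x_t-x^*\|$ and $s=h\sqrt{d-2}$. Anderson's inequality and a chi-square tail bound show that $r_t\ge s/2$ for all $1\le t\le T$, except with probability $Te^{-\Omega(d)}\le0.01$. If $s>R$, this already gives excess loss $\beta R^2/8$. Assume that $s\le R$, so that $r_0\ge s/2$ as well.

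For $v\in\mathbb R^{d-1}$, the Gaussian Poincaré inequality gives $\mathbb E\|v+\mathcal N(0,h^2I)\|\ge\sqrt{\|v\|^2+s^2}$. The drift at step $t$ has norm at most $a_t$, whose mean is $a$. Therefore
$$\mathbb E[r_{t+1}-r_t\mid\theta_t]\ge\sqrt{r_t^2+s^2}-r_t-a\ge\frac{s^2}{2\sqrt{r_t^2+s^2}}-a.$$
The triangle inequality gives $\mathbb E[r_T-r_0]\le Ta+h\sqrt{Td}$. Summing over $t$, we obtain
$$\mathbb E\sum_{t<T}\frac{a_t}{\sqrt{r_t^2+s^2}}\le\frac{2a(2Ta+h\sqrt{Td})}{s^2}\le\frac{12}{\rho^2}.$$
When $r_t\ge s/2$, we have $w_t\le\sqrt5\,a_t/(\beta\sqrt{r_t^2+s^2})$. By Markov's inequality, $\lambda\sum_tw_t\le1/100$ with probability at least $0.89$.

Let $q_t=y_t-y^*$. Let $S_t$ be the accumulated Gaussian noise in this coordinate, and put $\nu=h\sqrt T$. Then $q_t=q_0+S_t-\lambda\sum_{j<t}w_jq_j$. On the event just described,
$$|q_T|\ge|q_0+S_T|-\tfrac1{99}\big(|q_0|+\max_t|S_t|\big).$$
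Kolmogorov's inequality gives $\max_t|S_t|\le4\nu$ except with probability $1/16$. Bounding the Gaussian density, separately for $|q_0|\le\nu$ and $|q_0|>\nu$, gives $|q_0+S_T|\ge(|q_0|+\nu)/10$ except with probability $0.16$. Thus $|q_T|\ge R/40$ with probability at least $1/2$. The excess loss is then at least $\lambda R^2/3200\gtrsim\beta R^2\rho^2$. ∎
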